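# A Short Proof of the Clarke–Loewen Intermediate Existence Theorem

Claude

*Autonomous unpublished manuscript*

## 1. - Introduction

This article gives an elementary proof of the existence theorem of Clarke and Loewen [3] for the problem

$$(P_R)\qquad \text{minimize}\left\{\Lambda(x):=\int_a^b L(t,x(t),\dot x(t))\,dt:\ x(a)=x_a,\ x(b)=x_b,\ \|x\|_\infty<R\right\}.$$

The unknown is an *arc*, that is, an absolutely continuous map from $[a,b]$ to $\mathbb R^n$. Tonelli's direct method [12] does not apply as it stands: $L$ may grow only linearly in the velocity, and the level sets of $\Lambda$ need not be compact. Clarke and Loewen replace coercivity by a condition on two indices, whose definitions are recalled in §2. Roughly speaking, $\rho(s)$ is the lowest speed from which an extremal might jump to speed $s$, and $\Delta_R(r,s)$ is the least time a Lipschitz minimizer needs to pass between the speeds $r$ and $\rho(s)$. In Lagrangian form their result is as follows.

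**THEOREM [3].** *Let $L$ be locally Lipschitz, convex and strictly convex at infinity in the velocity $v$, with $L\ge\bar\alpha|v|$. Let $0<\alpha<\bar\alpha$, let $\bar x$ be an admissible Lipschitz arc, and put $r=\Lambda(\bar x)/(\alpha(b-a))$. If, for some $s>0$,*

$$\frac{\Lambda(\bar x)}{\alpha}+\min(|x_a|,|x_b|)<R,\qquad r<\rho(s),\qquad b-a\le\Delta_R(r,s),$$

*then $(P_R)$ has solutions, and they are all Lipschitz.*

The proof in [3] has two stages. The first solves the problem among Lipschitz arcs. It uses coercive auxiliary Lagrangians adapted from Clarke and Vinter [5], [6], Tonelli's existence theorem, a regularity theorem, and the nonsmooth Euler–Lagrange inclusion. The second excludes the Lavrentiev phenomenon and non-Lipschitz solutions. It uses another family of auxiliary Lagrangians and an approximation theorem of Tonelli. The theory is reviewed and applied in [4], and a related result for smooth scalar problems appears in [10]. We know of no proof of the full theorem that departs from the original one.

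The proof below has one stage. It needs no auxiliary Lagrangians, no Euler–Lagrange inclusion and no approximation theorem. Given any competitor $y$ at least as good as $\bar x$, Lipschitz or not, we minimize $\Lambda$ under the constraint

$$|\dot x(t)|\le\max\{s,|\dot y(t)|\}.$$

A minimizer exists because the right side is integrable. A single variation, which replaces $\dot x$ by its mean on a suitable set, shows that the speed of a minimizer cannot jump from below $\rho(s)$ up to $s$. The hypothesis on $\Delta_R$ then forces $|\dot x|\le s$. Since $y$ itself satisfies the constraint, this yields both existence and the regularity of all solutions.

Several of the ideas have a history. Imposing a bound on the derivative and then proving it inactive is the classical Hilbert–Haar strategy [9, Ch. 1], and Clarke [2] treats noncoercive problems in this spirit with an integral constraint. The closest precedents for our variation are the proofs of Tonelli's partial regularity theorem by Csörnyei, Kirchheim, O'Neil, Preiss and Winter [7, §2.4] and by Ferriero [8]. We take from that line of work the principle of comparing with an arc of bounded velocity, so that only a local Lipschitz constant of $L$ is needed. Trading high speeds against low ones is also familiar from autonomous problems; see for example [1]. The a priori estimate in §3.2 and the continuation argument of Proposition 4.3 follow [3, §4]. The simplification comes from letting the velocity bound depend on the competitor, and from a variation that respects this bound.

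Section 2 contains the definitions and one inequality for convex functions. The theorem is stated in §3 in both of its original forms, and proved in §§4 and 5. Only textbook facts about convex functions, integration and weak convergence are assumed.

## 2. - Technical background

We write $B$ for the open unit ball of $\mathbb R^n$, $|S|$ for the Lebesgue measure of $S\subseteq\mathbb R$, and $\omega=(t,x)$ for a point of $\Omega:=[a,b]\times R\overline B$. The Lagrangian $L:\Omega\times\mathbb R^n\to\mathbb R$ always satisfies

**(H1)** $L$ is Lipschitz on compact sets, and $L(\omega,\cdot)$ is convex for each $\omega\in\Omega$.

### 2.1 *The index $\rho$ and the excess function*

Let $\partial_vL$ denote the convex subdifferential in the velocity, and put $W(\omega,p)=\{v:p\in\partial_vL(\omega,v)\}$.

**DEFINITION 2.1** ([3, §2.1]). For $s>0$, let $\rho_0(s)$ be the infimum of those $r\ge0$ for which some set $W(\omega,p)$ meets both $r\overline B$ and $\mathbb R^n\setminus sB$. Put $\rho(s)=\min\{s,\rho_0(s)\}$.

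We use this definition through the Weierstrass excess function

$$E(\omega,u,p,w)=L(\omega,w)-L(\omega,u)-\langle p,w-u\rangle .$$

It is continuous, convex in $w$, and zero at $w=u$. If $p\in\partial_vL(\omega,u)$, then $E(\omega,u,p,\cdot)\ge0$. In that case each zero $w$ minimizes $L(\omega,\cdot)-\langle p,\cdot\rangle$, and so lies in $W(\omega,p)$ together with $u$. Hence

$$E(\omega,u,p,w)>0\quad\text{whenever}\quad |u|<\rho(s),\ \ p\in\partial_vL(\omega,u),\ \ |w|\ge s. \tag{2.1}$$

The following lemma is a quantitative form of (2.1) that allows $\omega$ to move.

**LEMMA 2.2.** *Let $\omega_0\in\Omega$ and $0\le q<d<c<\rho(s)$. There exist $\sigma\in(c,s)$ and $\eta,\delta>0$ such that*

$$E(\omega,u,p,w)\ge\eta\,(|w|-d) \tag{2.2}$$

*whenever $\omega\in\Omega$, $|\omega-\omega_0|\le\delta$, $|u|\le c$, $p\in\partial_vL(\omega_0,u)$ and $|w|\notin(q,\sigma)$.*

PROOF. Since $L(\omega_0,\cdot)$ is finite and convex, the set $C=\{(u,p):|u|\le c,\ p\in\partial_vL(\omega_0,u)\}$ is nonempty and compact [11, §§23–24]. By (2.1), the minimum of $E(\omega_0,u,p,w)$ over $(u,p)\in C$ and $|w|=s$ is positive; call it $4s\eta$. Also $E(\omega_0,u,p,w)\ge0>\eta(q-d)$ for all $(u,p)\in C$ and all $w$.

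By uniform continuity of $E$ on $\Omega\times C\times s\overline B$, there are $\sigma\in(c,s)$ and $\delta>0$ such that, for $|\omega-\omega_0|\le\delta$ and $(u,p)\in C$,

$$E(\omega,u,p,w)\ge 2s\eta\ \text{ if }|w|=\sigma,\qquad E(\omega,u,p,w)\ge\eta(q-d)\ \text{ if }|w|\le q .$$

The second inequality gives (2.2) when $|w|\le q$. When $|w|\ge\sigma$, choose $\lambda\in(0,1]$ so that $w'=\lambda w+(1-\lambda)u$ has norm $\sigma$. Then $\lambda|w|\le|w'|+|u|\le2s$, and convexity gives

$$\lambda E(\omega,u,p,w)\ge E(\omega,u,p,w')\ge2s\eta\ge\lambda\eta|w| .$$

This implies (2.2). ∎

### 2.2 *Essential values and the index $\Delta_R$*

Let $I$ be a nondegenerate compact interval and $f:I\to\mathbb R^n$ a measurable function. A vector $v$ is an *essential value* of $f$ at $t\in I$, written $v\in\operatorname{Ess}f(t)$, if for every $\varepsilon>0$ the set

$$\{t'\in I:\ |t'-t|<\varepsilon,\ |f(t')-v|<\varepsilon\}$$

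has positive measure. At the endpoints of $I$ this notion is one-sided.

We need two facts. First, $f(t)\in\operatorname{Ess}f(t)$ at every Lebesgue point of $f$. Second, if $|f|\le s$ a.e., then $\operatorname{Ess}f(t)\neq\emptyset$ for every $t\in I$. Otherwise $s\overline B$ would be covered by finitely many balls, each avoided by $f$ almost everywhere near $t$.

**DEFINITION 2.3** ([3, Def. 2.9]). For $0\le r<s$, let $\Delta_R(r,s)\in[0,+\infty]$ be the infimum of the lengths of the intervals $[t_0,t_1]\subseteq[a,b]$ that carry a Lipschitz arc $x$ with these properties:

(a) $\operatorname{Ess}\dot x(\tau)$ meets $r\overline B$ for some $\tau\in[t_0,t_1]$;

(b) $\operatorname{Ess}\dot x(\tau')$ meets $\mathbb R^n\setminus\rho(s)B$ for some $\tau'\in[t_0,t_1]$;

(c) $\operatorname{Ess}\dot x(t)\subseteq sB$ for $t_0<t<t_1$;

(d) $|x|<R$ on $[t_0,t_1]$;

(e) $x$ minimizes $\int_{t_0}^{t_1}L(t,y,\dot y)\,dt$ among the arcs $y$ that agree with $x$ at $t_0$ and $t_1$ and satisfy $|y|<R$ everywhere and $|\dot y|\le s$ a.e.

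## 3. - The main result

### 3.1 *Statement*

Fix $x_a,x_b\in RB$, and let $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$ be the Hamiltonian. We keep the numbering of theorems and hypotheses used in [3]. That paper also assumes (H2), strict convexity at infinity, which means that the graph of $L(\omega,\cdot)$ never contains a ray. Our proof does not use (H2), so we omit it.

**THEOREM 3.1.** *Assume* (H1). *Let $\min(|x_a|,|x_b|)<m<R$, and let $\bar x$ be a Lipschitz arc admissible for $(P_R)$. Suppose there are positive numbers $\bar\alpha,r,s$ such that*

**(H3)** $\ H(t,x,p)\le\dfrac{(R-m)\bar\alpha-\Lambda(\bar x)}{b-a}$ *for all $(t,x)\in\Omega$ and $|p|\le\bar\alpha$;*

**(H4)** $\ \dfrac{R-m}{b-a}<r<\rho(s)$ *and* $b-a\le\Delta_R(r,s)$.

*Then $(P_R)$ has a solution, and each solution is Lipschitz, with $|\dot x|\le s$ a.e.*

**THEOREM 3.2.** *Assume* (H1). *Let $0<\alpha<\bar\alpha$, let $\bar x$ be a Lipschitz arc admissible for $(P_R)$, and put $r=\Lambda(\bar x)/(\alpha(b-a))$. Suppose that*

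**(H5)** $\ L(t,x,v)\ge\bar\alpha|v|$ *on* $\Omega\times\mathbb R^n$;

**(H6)** $\ \Lambda(\bar x)/\alpha+\min(|x_a|,|x_b|)<R$;

**(H7)** $\ r<\rho(s)$ *and* $b-a\le\Delta_R(r,s)$ *for some $s>0$.*

*Then $(P_R)$ has a solution, and each solution is Lipschitz, with $|\dot x|\le s$ a.e.*

### 3.2 *An a priori estimate*

We prove the two theorems together. Let $X$ be the set of arcs with $x(a)=x_a$, $x(b)=x_b$ and $\|x\|_\infty\le R$. Under the hypotheses of either theorem,

$$x\in X,\ \ \Lambda(x)\le\Lambda(\bar x)\quad\Longrightarrow\quad \int_a^b|\dot x|\,dt\le r(b-a)\ \text{ and }\ \|x\|_\infty<R. \tag{3.1}$$

Indeed, in Theorem 3.2 we have $\int_a^b|\dot x|\le\Lambda(\bar x)/\alpha=r(b-a)$ by (H5). In Theorem 3.1, let $h$ be the right side of (H3). The definition of $H$ gives $L\ge\bar\alpha|v|-h$, so that

$$\int_a^b|\dot x|\,dt\le\frac{\Lambda(\bar x)+h(b-a)}{\bar\alpha}=R-m<r(b-a).$$

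In both cases it follows that $\|x\|_\infty\le\min(|x_a|,|x_b|)+\int_a^b|\dot x|<R$.

In both cases, too, $L$ is bounded below. Adding a constant to $L$ does not affect (3.1), the indices $\rho$ and $\Delta_R$, or the solutions of $(P_R)$. From now on we therefore use only (H1), (3.1) and

$$L\ge0,\qquad \Lambda(\bar x)<\infty,\qquad r<\rho(s),\qquad b-a\le\Delta_R(r,s). \tag{3.2}$$

## 4. - Existence and regularity in the dominated problem

For an integrable function $g:[a,b]\to[s,\infty)$, consider the problem

$$(P^g)\qquad \text{minimize }\Lambda\text{ over }\ X_g:=\{x\in X:\ |\dot x(t)|\le g(t)\text{ a.e.}\}.$$

Existence follows from the usual direct method, which we include for completeness.

**PROPOSITION 4.1.** *If $X_g$ is nonempty, then $(P^g)$ has a solution.*

PROOF. Let $\{x_j\}$ be a minimizing sequence. Along a subsequence, $\dot x_j/g$ converges weak\* in $L^\infty$ to some $z$ with $|z|\le1$ a.e. Put $x(t)=x_a+\int_a^tgz$. Since $g$ is integrable, $x_j\to x$ pointwise, and so $x\in X_g$.

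Fix $k$ and let $A=\{t:g(t)\le k\}$. Then $\dot x_j\to\dot x$ weakly in $L^2(A)$. On this space the functional $w\mapsto\int_AL(t,x,w)\,dt$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence it is weakly lower semicontinuous. Moreover $\int_A|L(t,x_j,\dot x_j)-L(t,x,\dot x_j)|\,dt\to0$, by (H1) and bounded convergence. As $L\ge0$, we obtain

$$\int_AL(t,x,\dot x)\,dt\le\liminf_{j\to\infty}\int_AL(t,x_j,\dot x_j)\,dt\le\inf(P^g).$$

Now let $k\to\infty$. ∎

The next proposition is the heart of the proof. The arc $x$ in it is not assumed to be Lipschitz.

**PROPOSITION 4.2.** *Let $x$ solve $(P^g)$, with $\Lambda(x)<\infty$ and $\|x\|_\infty<R$. Suppose that $\dot x$ has an essential value $v$ at $\tau\in(a,b)$ with $|v|<\rho(s)$. Then there is $\sigma<s$ such that $|\dot x|\le\sigma$ a.e. near $\tau$.*

PROOF. Choose $|v|<q<d<c<\rho(s)$, and let $\sigma,\eta,\delta$ be given by Lemma 2.2 for $\omega_0=(\tau,x(\tau))$. Let $K$ be a Lipschitz constant for $L$ on $\Omega\times s\overline B$. Take a compact interval $J\subseteq[a,b]$ with $\tau$ in its interior, so short that $|(t,x(t))-\omega_0|\le\delta$ on $J$ and

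$$2c|J|<R-\|x\|_\infty,\qquad 2cK|J|<\eta(c-d). \tag{4.1}$$

Suppose that $|\dot x|>\sigma$ on a subset of $J$ of positive measure. We shall construct a better arc than $x$.

**Step 1.** *Choose a Set with Mean Speed $c$*

Define

$$G=\{t\in J:\ |\dot x(t)|\notin(q,\sigma)\},\qquad \varphi(t)=\int_{G\cap[a,t]}\big(|\dot x|-c\big).$$

By our supposition, $\dot\varphi>0$ on a subset of $J$ of positive measure. Since $v$ is an essential value at $\tau$, we also have $|\dot x|<q$, and so $\dot\varphi<0$, on a subset of $J$ of positive measure.

Thus $\varphi$ is continuous but not monotone on $J$. There are therefore three points of $J$ such that the value of $\varphi$ at the middle one is strictly above both other values, or strictly below both. The intermediate value theorem gives a compact interval $I\subseteq J$ on which $\varphi$ is not constant and at whose endpoints it takes equal values. For $S=G\cap I$ this means that

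$$|S|>0,\qquad \int_S|\dot x|\,dt=c|S|. \tag{4.2}$$

**Step 2.** *Average the Velocity*

Let $u=|S|^{-1}\int_S\dot x\,dt$, so that $|u|\le c$. Let $y$ be the arc with $y(a)=x_a$ and

$$\dot y=u\ \text{ on }S,\qquad \dot y=\dot x\ \text{ elsewhere.}$$

Then $y=x$ outside the interior of $I$, and by (4.2),

$$\|y-x\|_\infty\le\int_S|u-\dot x|\,dt\le2c|S|. \tag{4.3}$$

The first inequality in (4.1) gives $\|y\|_\infty<R$. Since $|u|<s\le g$, we have $y\in X_g$. Moreover $|\dot y|<\sigma$ a.e. on all of $I$, because $|\dot x|<\sigma$ a.e. on $I\setminus S$.

**Step 3.** *Compare the Costs*

Choose $p\in\partial_vL(\omega_0,u)$. Since $\int_S\langle p,\dot x-u\rangle\,dt=0$, Lemma 2.2 and (4.2) give

$$\int_S\big[L(t,x,\dot x)-L(t,x,u)\big]dt=\int_SE\big((t,x),u,p,\dot x\big)\,dt\ge\eta\int_S(|\dot x|-d)\,dt=\eta(c-d)|S| .$$

As $|\dot y|<s$ a.e. on $I$, (4.3) gives $|L(t,x,\dot y)-L(t,y,\dot y)|\le2cK|S|$ there. Therefore

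$$\begin{aligned}
\Lambda(x)-\Lambda(y)&=\int_S\big[L(t,x,\dot x)-L(t,x,u)\big]dt+\int_I\big[L(t,x,\dot y)-L(t,y,\dot y)\big]dt\\
&\ge\big(\eta(c-d)-2cK|J|\big)\,|S| .
\end{aligned}$$

This is positive by (4.1), contrary to the optimality of $x$. ∎

We now bring in the hypothesis on $\Delta_R$.

**PROPOSITION 4.3.** *If $x$ solves $(P^g)$ and $\Lambda(x)\le\Lambda(\bar x)$, then $|\dot x|\le s$ a.e.*

PROOF. Let $U$ be the open set of those $t\in(a,b)$ that have a neighbourhood on which $\operatorname{ess\,sup}|\dot x|<s$. By (3.1) we have $\|x\|_\infty<R$. So, by Proposition 4.2, $U$ contains every point of $(a,b)$ at which $\dot x$ has an essential value in $\rho(s)B$.

Also by (3.1), $|\dot x|\le r$ on a set of positive measure. Let $\tau\in(a,b)$ be a Lebesgue point of $\dot x$ in this set. Since $r<\rho(s)$, we have $\tau\in U$. Let $(t_0,t_1)$ be the component of $U$ containing $\tau$. Then $|\dot x|<s$ a.e. on $(t_0,t_1)$, and it suffices to prove that $t_0=a$ and $t_1=b$.

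The restriction of $x$ to $[t_0,t_1]$ is Lipschitz and satisfies (a), (c) and (d) of Definition 2.3. It satisfies (e) as well: since $g\ge s$, each competitor in (e), extended by $x$ to $[a,b]$, belongs to $X_g$.

Suppose that $t_1<b$. Then $t_1-t_0<b-a\le\Delta_R(r,s)$, so (b) must fail. The restriction of $\dot x$ to $[t_0,t_1]$ is essentially bounded, so it has an essential value $v$ at $t_1$, and the failure of (b) gives $|v|<\rho(s)$. But $v$ is also an essential value at $t_1$ of the unrestricted function $\dot x$. Hence $t_1\in U$, which is impossible for an endpoint of a component of $U$. Thus $t_1=b$, and the same argument gives $t_0=a$. ∎

## 5. - Removing the velocity bound

PROOF OF THEOREMS 3.1 AND 3.2. Write $X_s$ for the set $X_g$ with $g\equiv s$, and let $\mu$ be the infimum of $\Lambda$ over $X_s$.

Let $y$ be any arc admissible for $(P_R)$ with $\Lambda(y)\le\Lambda(\bar x)$, and put $g=\max\{s,|\dot y|\}$. Then $y\in X_g$, so Proposition 4.1 provides a solution $x$ of $(P^g)$, and $\Lambda(x)\le\Lambda(y)\le\Lambda(\bar x)$. By (3.1), $x$ is admissible for $(P_R)$. By Proposition 4.3, $x\in X_s$. Since $X_s\subseteq X_g$, it follows that

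$$\mu=\Lambda(x)=\min(P^g)\le\Lambda(y). \tag{5.1}$$

Taking $y=\bar x$ shows that some admissible arc has cost $\mu\le\Lambda(\bar x)$. By (5.1) for general $y$, no admissible arc costs less. Thus $(P_R)$ has a solution, and its minimum value is $\mu$.

Finally, let $y$ be any solution of $(P_R)$. Then $\Lambda(y)=\mu$, so (5.1) shows that $y$ itself solves $(P^g)$ for $g=\max\{s,|\dot y|\}$. Proposition 4.3 gives $|\dot y|\le s$ a.e. ∎

**REMARKS.**

1) Clarke and Loewen observe that (H2) can be weakened to their conditions (3.1) and (3.2), the second of which serves to exclude non-Lipschitz solutions. The proof above needs only the inequality $r<\rho(s)$, which is already part of (H4) and (H7).

2) Lipschitz dependence on $t$ was never used. In place of (H1), it is enough that $L$ be continuous, convex in $v$, and Lipschitz in $x$ uniformly on compact subsets of $\Omega\times\mathbb R^n$.

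## REFERENCES

[1] A. CELLINA - A. FERRIERO, *Existence of Lipschitzian solutions to the classical problem of the calculus of variations in the autonomous case*, Ann. Inst. H. Poincaré Anal. Non Linéaire **20** (2003), 911-919.

[2] F.H. CLARKE, *An indirect method in the calculus of variations*, Trans. Amer. Math. Soc. **336** (1993), 655-673.

[3] F.H. CLARKE - P.D. LOEWEN, *An intermediate existence theory in the calculus of variations*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **16** (1989), 487-526.

[4] F.H. CLARKE - P.D. LOEWEN, *Variational problems with Lipschitzian minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire **S6** (1989), 185-209.

[5] F.H. CLARKE - R.B. VINTER, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73-98.

[6] F.H. CLARKE - R.B. VINTER, *Existence and regularity in the small in the calculus of variations*, J. Differential Equations **59** (1985), 336-354.

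[7] M. CSÖRNYEI - B. KIRCHHEIM - T.C. O'NEIL - D. PREISS - S. WINTER, *Universal singular sets in the calculus of variations*, Arch. Ration. Mech. Anal. **190** (2008), 371-424; arXiv:math/0609216.

[8] A. FERRIERO, *A direct proof of the Tonelli's partial regularity result*, Discrete Contin. Dyn. Syst. **32** (2012), 2089-2099.

[9] E. GIUSTI, *Direct Methods in the Calculus of Variations*, World Scientific, Singapore, 2003.

[10] R. GRATWICK - A. SEDIPKOV - M. SYCHEV - A. TERSENOV, *Pathological solutions to the Euler–Lagrange equation and existence/regularity of minimizers in one-dimensional variational problems*, C. R. Acad. Sci. Paris, Ser. I **355** (2017), 359-362.

[11] R.T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

[12] L. TONELLI, *Sur une méthode directe du calcul des variations*, Rend. Circ. Mat. Palermo **39** (1915), 233-264.
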